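\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{P}{\rightarrow}}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{A sharp bandwidth threshold for the Discrete Fourier Transform test of stationarity in fractionally integrated time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The portmanteau test of Dwivedi and Subba Rao checks second order stationarity through the covariances of the discrete Fourier transform, standardised by a smoothed periodogram with bandwidth $b$. Its chi-square limit was proved under short memory and conjectured under long memory. We settle the question for fractional integrals, of any order $|d|<1/2$, of a weakly dependent and possibly nonlinear function of iid variables with four moments and a positive spectrum. Suppose that the lags are fixed, the limiting variance is positive, $b\to0$ and $bT\to\infty$, where $T$ is the sample size. Then the chi-square limit holds if and only if $d<1/4$, or $d=1/4$ and $b\log T\to0$, or $d>1/4$ and $(bT)^{4d}/T\to0$. We also find the limits at and beyond this threshold. The conjecture is thus true throughout the original bandwidth range exactly when $d\le1/3$. On the other hand, every bandwidth with $T^{-1}\ll b\le T^{-1/2}$ gives a valid test for all $|d|<1/2$, with no loss of power against local changes of scale. Neither $d$ nor the tri-spectrum has to be estimated.

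{\bf Keywords and phrases} Bandwidth, Discrete Fourier Transform, Efron--Stein inequality, long memory, nonlinear time series, test for second order stationarity.
\end{abstract}

\section{Introduction}

A stationary time series with long memory is easily mistaken for a nonstationary one. It is therefore important to know whether a test for stationarity keeps its level when the autocovariances are not summable.

Dwivedi and Subba Rao (2009) proposed a test based on the correlation between Discrete Fourier Transforms (DFTs) at different frequencies. They obtained a chi-square limit for short memory linear series with sixteen moments. For fixed lags, their spectral estimator must have bandwidth $T^{-1/2}\ll b\ll T^{-1/4}$. They conjectured that the limit also holds for nonlinear series and for long memory series. Nonlinear series were later treated under mixing conditions (Dwivedi and Subba Rao (2011), Jentsch and Subba Rao (2015)). Aue and van Delft (2020) extended the test to functional data, with the same bandwidth range and summable cumulants of all orders. All these results concern short memory.

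Other tests have been designed for long memory. Preu{\ss} and Vetter (2013) bootstrap a Kolmogorov--Smirnov statistic. Sen, Preu{\ss} and Dette (2013) use an $L^2$ distance, with a normal limit for $d<1/8$ and a bootstrap for Gaussian series with $d<1/4$. Ould Haye and Philippe (2026) use the DFT for the different problem of separating long memory from integrated series. As far as we know, the long memory conjecture for the DFT covariance test has remained open.

We answer it for fractionally integrated series by giving a necessary and sufficient condition on the bandwidth. The number of lags is fixed, as in the original theorem. The input series may be nonlinear, subject to a polynomial weak dependence condition. It needs only four moments, the number required to define the normalisation of the statistic. We also replace the lower bound $b\gg T^{-1/2}$ by $bT\to\infty$. This improves the original theorem already under short memory. It matters more under long memory, because the small bandwidths are the ones that are valid for every $d$.

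When $bT$ grows slowly, a Taylor expansion of the random denominators to any fixed order leaves too large a remainder. Nonlinear functionals of the periodogram of a linear series are often handled by Edgeworth expansions (see Fa\"y (2008)). We proceed differently. After wrapping the input around a circle, the error from estimating the spectrum has mean exactly zero. We then bound its variance by the Efron--Stein inequality, and control small denominators by a concentration function bound.

Section \ref{sec:stat} defines the statistic and explains the threshold. Section \ref{sec:null} contains the results under the null, and Section \ref{sec:alt} treats local alternatives. All proofs are in the appendix.

\section{The test statistic and the effect of long memory}\label{sec:stat}

\subsection{Motivation}

We observe a zero mean series $X_1,\ldots,X_T$ and put
\[
J_k=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TX_te^{it\omega_k},\qquad \omega_k=\frac{2\pi k}{T}.
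\]
For a kernel $K$ and bandwidth $b$, the smoothed periodogram is
\[
\hat f_k=\sum_jW_j|J_{k-j}|^2,\qquad W_j=\frac{K(j/M)}{\sum_iK(i/M)},\qquad M=\frac{bT}{2\pi}.
\]
The following heuristic explains our results. Suppose that the spectral density satisfies $f(\omega)\sim c_f|\omega|^{-2d}$ at the origin, with $d>0$. Smoothing flattens the pole, so that $\hat f_k$ is of order $b^{-2d}$ for all $|k|\le M$. The ratio $|J_k|^2/\hat f_k$ is then of order $(M/|k|)^{2d}$ rather than one. This suggests that the low frequencies add a term of order $T^{-1}\sum_{k=1}^M(M/k)^{4d}$ to the variance of the normalised DFT covariance. Accordingly we define
\begin{equation}\label{eq:rho}
\rho_T=\begin{cases}0,& d<1/4,\\ (b\log T)^{1/2},& d=1/4,\\ (bT)^{2d}T^{-1/2},& d>1/4.\end{cases}
\end{equation}

\subsection{The test statistic}

The DFT covariance at lag $r$ is
\[
\hat c_T(r)=\frac1T\sum_{k=1}^T\frac{J_k\bar J_{k+r}}{(\hat f_k\hat f_{k+r})^{1/2}},
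\]
with the convention $0/0=0$. Let $Y_t$ be the unit variance white noise obtained by applying the filter with transfer function $(2\pi f)^{-1/2}$ to $X_t$. Let $v(\omega)$ be $\pi$ times the spectral density of $\{Y_t^2\}$; Lemma \ref{lem:var} shows that it exists and is continuous. For lags $0<r_1<\cdots<r_m<T/2$ the statistic is
\[
\mathcal T_m=T\sum_{n=1}^m\frac{|\hat c_T(r_n)|^2}{v(\omega_{r_n})}.
\]
This is the statistic of Dwivedi and Subba Rao. Indeed, for a short memory series with tri-spectrum $f_4$, expanding $\cov(Y_0^2,Y_h^2)$ in cumulants gives their normalisation
\[
v(\omega)=1+\frac1{4\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}
\frac{f_4(\lambda_1,-\lambda_1-\omega,-\lambda_2)\,d\lambda_1d\lambda_2}
{\{f(\lambda_1)f(\lambda_1+\omega)f(\lambda_2)f(\lambda_2+\omega)\}^{1/2}}.
\]
For Gaussian series $v\equiv1$.

\begin{remark}[Estimation of the normalisation]
Choose integers $m_T\to\infty$ with $m_T/T\to0$. For fixed lags put
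\[
\hat v=\frac{\mathrm{median}\{T|\hat c_T(r)|^2:1\le r\le m_T\}}{2\log2},\qquad
\widehat{\mathcal T}_m=\frac T{\hat v}\sum_{n=1}^m|\hat c_T(r_n)|^2.
\]
Estimating a variance from neighbouring DFT lags is the orthogonal sample idea of Subba Rao (2018). We use the median so that no further moments are needed.
\end{remark}

\section{Sampling properties under the null}\label{sec:null}

Write $\|Z\|_p=(\Ex|Z|^p)^{1/p}$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $u_t=G(\varepsilon_t,\varepsilon_{t-1},\ldots)$, where the $\varepsilon_t$ are iid, $\Ex u_t=0$ and $\Ex u_t^4<\infty$. With
\[
u_t^{(\ell)}=\Ex(u_t\mid\varepsilon_t,\ldots,\varepsilon_{t-\ell+1}),\qquad \theta_\ell=\|u_t-u_t^{(\ell)}\|_4,
\]
we have $\sum_\ell\ell\theta_\ell<\infty$. The spectral density $f_u$ of $\{u_t\}$ is everywhere positive.
\item[(ii)] $X_t=\sum_j\psi_ju_{t-j}$ with real coefficients, and
\[
A(\omega):=\sum_j\psi_je^{ij\omega}=(1-e^{i\omega})^{-d}A^*(\omega),
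\]
where $|d|<1/2$ and $A^*$ is $2\pi$-periodic, Lipschitz and nowhere zero.
\item[(iii)] $K$ is nonnegative, symmetric and of bounded variation. It vanishes outside $[-1,1]$ and is bounded away from zero near the origin. Moreover $b\to0$ and $bT\to\infty$.
\end{itemize}
\end{assumption}

Thus $f=|A|^2f_u\sim c_f|\omega|^{-2d}$ at the origin, with $c_f>0$. The linear series of Dwivedi and Subba Rao (2009) are included by taking $u_t=\varepsilon_t$ and $d=0$. So are all stationary invertible FARIMA models with four moments. Part (i) is a near epoch dependence condition, closely related to those of Wu (2005) and H\"ormann and Kokoszka (2010).

We first approximate $\hat c_T(r)$ by Fourier transforms of squares. Put
\[
N_T(r)=\frac1{\sqrt T}\sum_{t=1}^TY_t^2e^{-it\omega_r},\qquad
U_T(r)=\frac1{2\pi c_fK_dn_T}\sum_{t=1}^TX_t^2e^{-it\omega_r}.
\]
Here $K_d=\int K(x)|x|^{-2d}dx/\int K(x)dx$, while $n_T=(T\log T)^{1/2}$ if $d=1/4$ and $n_T=T^{2d}$ if $d>1/4$. We use $U_T$ only when $d\ge1/4$.

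\begin{theorem}\label{thm:exp}
Suppose Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] For every sequence $r=r_T\in\{1,\ldots,T-1\}$,
\[
\sqrt T\hat c_T(r)=N_T(r)+O_p(\rho_T)+o_p(1).
\]
\item[(ii)] If $d\ge1/4$ and $r\ge1$ is fixed, then
\[
\sqrt T\hat c_T(r)=N_T(r)+\rho_TU_T(r)+o_p(1+\rho_T).
\]
\end{itemize}
\end{theorem}
PROOF. See Appendix \ref{app:exp}. \hfill$\Box$

\medskip
The next two lemmas describe the terms of this expansion.

\begin{lemma}\label{lem:var}
Under Assumption \ref{ass}, $(u_t,Y_t^2)$ has a continuous spectral density matrix. Uniformly in $r,r'\in\{1,\ldots,T-1\}$,
\[
\Ex N_T(r)=0,\qquad \Ex N_T(r)\overline{N_T(r')}=2v(\omega_r)1_{\{r=r'\}}+o(1).
\]
\end{lemma}
PROOF. See Appendix \ref{app:dist}. \hfill$\Box$

\begin{lemma}\label{lem:lim}
Suppose Assumption \ref{ass} holds with $d\ge1/4$. Then $(N_T(r),U_T(r))_{r\ge1}$ converges in finite dimensional distributions to a square integrable limit $(N(r),U(r))_{r\ge1}$. The real and imaginary parts of the $N(r)$ are iid $\mathcal N(0,v(0))$. Moreover $\Ex N(r)\overline{U(r)}=0$ and $P(U(r)=0)=0$.
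\begin{itemize}
\item[(i)] If $d=1/4$, the real and imaginary parts of the $U(r)$ are iid $\mathcal N(0,1/(\pi K_d^2))$ and independent of $N$.
\item[(ii)] If $d>1/4$, then $U(r)=K_d^{-1}\lim_{n\to\infty}\sum_{|k|\le n}\zeta_k\bar\zeta_{k+r}$ in mean square. Here $(N,\zeta)$ is centred and jointly Gaussian, $\zeta_{-k}=\bar\zeta_k$, and
\[
\Ex\zeta_j\bar\zeta_k=\frac1{2\pi}\int_{\mathbb R}|x|^{-2d}E_j(x)\overline{E_k(x)}\,dx,\qquad E_k(x)=\int_0^1e^{i(2\pi k-x)y}dy.
\]
\end{itemize}
\end{lemma}
PROOF. See Appendix \ref{app:dist}. \hfill$\Box$

\medskip
The limit in (ii) is of Rosenblatt type (Taqqu (1975)), and the change of behaviour of $\sum_tX_t^2$ at $d=1/4$ is classical (see Hosking (1996)). What is particular to the test is the weight $\rho_T$ with which this term enters. We now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds and $m$ is fixed.
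\begin{itemize}
\item[(i)] Let $\rho_T\to0$. The lags $0<r_1<\cdots<r_m<T/2$ may depend on $T$, provided that $\liminf_T\min_nv(\omega_{r_n})>0$. Then
\[
\Big(\sqrt{T/v(\omega_{r_n})}\,\big(\Re\hat c_T(r_n),\Im\hat c_T(r_n)\big)\Big)_{n\le m}\Dcon\mathcal N(0,I_{2m}),
\qquad \mathcal T_m\Dcon\chi^2_{2m}.
\]
\item[(ii)] Let the lags be fixed, $v(0)>0$ and $\rho_T\to\rho\in(0,\infty)$. Then
\[
\mathcal T_m\Dcon\frac1{v(0)}\sum_{n=1}^m|N(r_n)+\rho U(r_n)|^2,
\]
and this limit has mean strictly greater than $2m$.
\item[(iii)] Let the lags be fixed, $v(0)>0$ and $\rho_T\to\infty$. Then
\[
\rho_T^{-2}\mathcal T_m\Dcon\frac1{v(0)}\sum_{n=1}^m|U(r_n)|^2,
\]
and the chi-square test rejects the true null with probability tending to one.
\end{itemize}
In particular, for fixed lags and $v(0)>0$, we have $\mathcal T_m\Dcon\chi^2_{2m}$ if and only if $\rho_T\to0$.
\end{theorem}
PROOF. See Appendix \ref{app:dist}. \hfill$\Box$

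\begin{corollary}
Suppose Assumption \ref{ass} holds, the lags are fixed and $v(0)>0$.
\begin{itemize}
\item[(i)] For $b=T^{-\alpha}$ with $0<\alpha<1$, the chi-square limit holds if and only if $4d(1-\alpha)<1$.
\item[(ii)] It holds for every bandwidth with $T^{-1/2}\ll b\ll T^{-1/4}$ if and only if $d\le1/3$.
\item[(iii)] If $b=O(T^{-1/2})$, it holds for every $|d|<1/2$.
\end{itemize}
\end{corollary}
PROOF. Substitute into (\ref{eq:rho}) and apply Theorem \ref{thm:main}. \hfill$\Box$

\medskip
For example, Gaussian FARIMA$(0,0.4,0)$ with $b=T^{-1/3}$ is a counterexample to the conjecture in the original bandwidth range, and the size of the test tends to one. The usual spectral estimation bandwidth $T^{-1/5}$ is valid only for $d<5/16$.

\begin{corollary}\label{cor:feas}
Suppose Assumption \ref{ass} holds, the lags are fixed, $v(0)>0$ and $\rho_T\to0$. Then $\hat v\Pcon v(0)$ and $\widehat{\mathcal T}_m\Dcon\chi^2_{2m}$.
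\end{corollary}
PROOF. See Appendix \ref{app:dist}. \hfill$\Box$

\begin{remark}[Continuous kernels]
The proofs of Theorems \ref{thm:exp}(i) and \ref{thm:main}(i) use bounded variation only to approximate $K$ uniformly by step functions. They therefore also cover the continuous kernels allowed by Dwivedi and Subba Rao (2009).
\end{remark}

\section{Sampling properties under local alternatives}\label{sec:alt}

A small bandwidth makes $\hat f_k$ noisy, and one might expect this to cost power. To first order it does not, at least against changes of scale. Let $\nu:\mathbb R\to\mathbb R$ be bounded, and Riemann integrable on $[0,1]$. Consider
\begin{equation}\label{eq:alt}
X_{t,T}=\sum_j\psi_j\Big\{1+T^{-1/2}\nu\Big(\frac{t-j}T\Big)\Big\}u_{t-j}.
\end{equation}
Both smooth changes and change points are included. The function $v$ still refers to the series with $\nu=0$.

\begin{theorem}\label{thm:alt}
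Under the conditions of Corollary \ref{cor:feas}, the statistics $\mathcal T_m$ and $\widehat{\mathcal T}_m$ computed from (\ref{eq:alt}) converge in distribution to a noncentral $\chi^2_{2m}$ variable with noncentrality parameter
\[
\frac4{v(0)}\sum_{n=1}^m\Big|\int_0^1\nu(x)e^{-2\pi ir_nx}dx\Big|^2.
\]
\end{theorem}
PROOF. See Appendix \ref{app:alt}. \hfill$\Box$

\medskip
The limit involves neither the kernel nor the bandwidth. The proof shows that it is the limit obtained when $f$ is known.

\section{Conclusions}

Under Assumption \ref{ass}, long memory disturbs the DFT test only through oversmoothing of the spectral pole, and $\rho_T$ gives the exact order of the disturbance. Undersmoothing has no first order effect as long as $bT\to\infty$. The results are asymptotic, and we have not studied finite sample accuracy. They do not cover a growing number of lags or poles away from the origin. Our dependence condition is also of a different kind from strong mixing, so the short memory results under mixing are not all contained in ours.

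\appendix
\section{Appendix}

Throughout, Assumption \ref{ass} holds and $T$ is large. Frequency indices lie in $\mathbb Z_T=\mathbb Z/T\mathbb Z$. We write $|k|$ for the distance from $k$ to $0$ in $\mathbb Z_T$, and $\br k=\max(1,|k|)$. An arc is a set of consecutive indices. Sequence norms are written $|\cdot|_p$, and $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. Positive constants $c,C$ do not depend on $T$ or on frequency indices. They do not depend on $r$ unless $r$ is said to be fixed.

\subsection{Some results on quadratic forms and DFTs}

For dyadic $\ell=1,2,4,\ldots$ put $w_t^{(\ell)}=u_t^{(\ell)}-u_t^{(\lfloor\ell/2\rfloor)}$, where $u_t^{(0)}=0$, and put $\vartheta_\ell=\theta_{\lfloor\ell/2\rfloor}$. Since $\theta_{\ell'}\le2\theta_\ell$ for $\ell'\ge\ell$, we have $\theta_\ell=o(\ell^{-2})$ and
\begin{equation}\label{eq:dyadic}
u_t=\sum_{\ell\text{ dyadic}}w_t^{(\ell)},\qquad \|w_t^{(\ell)}\|_4\le\vartheta_\ell,\qquad \sum_{\ell\text{ dyadic}}\ell^2\vartheta_\ell<\infty.
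\end{equation}
Also $|\cov(u_0,u_h)|\le\theta_0\theta_{|h|}$, so $f_u$ is Lipschitz. Define
\[
L(\phi)=\sum_s\phi_su_s,\qquad Q(a)=\sum_{s,t}a_{st}(u_su_t-\Ex u_su_t),
\]
first for finitely supported coefficients and then by continuity. Central limit theorems under an operator norm condition, as in (ii) below, are well known for linear series (Bhansali, Giraitis and Kokoszka (2007)).

\begin{lemma}\label{lem:Q}
\begin{itemize}
\item[(i)] $\|L(\phi)\|_4\le C|\phi|_2$ and $\|Q(a)\|_2\le C\|a\|_{\HS}$. For each $\epsilon>0$ there is a bounded centred function $u_t'$ of finitely many of $\varepsilon_t,\varepsilon_{t-1},\ldots$ such that replacing $u$ by $u'$ changes these forms by at most $\epsilon|\phi|_2$ and $\epsilon\|a\|_{\HS}$ in the same norms.
\item[(ii)] Consider finitely many forms $L(\phi_T)$, $Q(a_T)$ with $|\phi_T|_2+\|a_T\|_{\HS}=O(1)$ and $|\phi_T|_\infty+\|a_T\|_{\op}\to0$. If the covariance matrix of their real and imaginary parts converges, these parts converge jointly to the centred normal law with the limiting covariance.
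\item[(iii)] Let $\|a_T\|_{\HS}+\|a_T'\|_{\HS}=O(1)$, and let $\sum_s|(a_T)_{s,s+h}|^2\to0$ for each $h$. Then $\cov(Q(a_T),Q(a_T'))$ differs by $o(1)$ from its value for a Gaussian series with spectrum $f_u$.
\end{itemize}
\end{lemma}
PROOF. (i) Splitting into residue classes modulo $\ell$ gives sums of independent variables. Hence $\|\sum_s\phi_sw_s^{(\ell)}\|_4\le C\ell^{1/2}\vartheta_\ell|\phi|_2$.

Let $n=\max(\ell,\ell')$. Since the factors are centred, $w_s^{(\ell)}w_t^{(\ell')}$ and $w_{s'}^{(\ell)}w_{t'}^{(\ell')}$ are uncorrelated unless both $s'$ and $t'$ are within $2n$ of $\{s,t\}$. Each product is thus correlated with at most $Cn^2$ others. So the standard deviation of $\sum a_{st}w_s^{(\ell)}w_t^{(\ell')}$ is at most $Cn\vartheta_\ell\vartheta_{\ell'}\|a\|_{\HS}$. Summing with (\ref{eq:dyadic}) proves both bounds. The same estimates allow us to replace $u$ by $u^{(\ell)}$ for large $\ell$, and then to truncate and recentre $u^{(\ell)}$.

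(ii) By (i), a subsequence argument and the Cram\'er--Wold device, it suffices to treat one real form $L(\phi_T)+Q(a_T)$ with $u$ bounded and finitely dependent. We show that its cumulants of order $p\ge3$ tend to zero.

Expand such a cumulant over indecomposable partitions (Brillinger (1981), Theorem 2.3.2). In a nonzero term, every cell has at least two indices, and the indices in a cell differ by bounded offsets. Fix the partition and the offsets, for which there are finitely many choices. What remains is a constant times a sum, over one index per cell, of a product of $p$ factors. A factor is either a shift of $a_T$ involving two cells, or a vector (a shift of $\phi_T$ or of a diagonal of $a_T$) involving one cell. By indecomposability the resulting graph is connected, and each cell occurs in at least two factors.

Suppose each cell occurs in exactly two factors. The sum is then the trace of a product of $p$ matrices, or a product of $p-2$ matrices between two vectors. Both are $O(\|a_T\|_{\op})$.

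Otherwise, keep a cell that occurs in at least three factors. Sum out the other cells one at a time, using $\sum_s\prod_{i\le n}|x_i(s)|\le\prod_{i\le n}|x_i|_2$ for $n\ge2$. We are left with $C\sum_s\prod_{i\le n}|x_i(s)|$, where $n\ge3$ and each $x_i$ is a vector factor or the sequence of row or column norms of a matrix factor. Since $|x_i|_2\le C$ and $|x_i|_\infty\to0$, this tends to zero.

(iii) For finitely dependent $u$ the difference is the fourth cumulant term. It involves finitely many diagonals, so it vanishes by the Cauchy--Schwarz inequality. The general case follows from (i), which also shows that the spectrum of $u'$ is uniformly close to $f_u$. \hfill$\Box$

\medskip
We identify a sequence $\phi$ with the function $\sum_s\phi_se^{-is\lambda}$ on $[-\pi,\pi]$, so that $\Ex L(\phi)\overline{L(\phi')}=\int\phi\overline{\phi'}f_u$. The functions
\[
e_k(\lambda)=(2\pi T)^{-1/2}\sum_{t=1}^Te^{it(\omega_k-\lambda)}
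\]
are orthonormal. We have $J_k=L(Ae_k)$, and the DFT of $u$ is $J_k^u=L(e_k)$. Let $\beta=A/\sqrt f$, so that $|\beta|^2=1/f_u$. For $k\ne0$ put $f_k=f(\omega_k)$ and $\beta_k=\beta(\omega_k)$, and put $f_0=f_1$ and $\beta_0=1$. Then $f_k\asymp(T/\br k)^{2d}$. Finally let
\[
z_k=J_k/\sqrt{f_k},\qquad R_k=z_k-\beta_kJ_k^u.
\]
Covariance bounds of the kind used in the next proof go back to Robinson (1995).

\begin{lemma}\label{lem:DFT}
\begin{itemize}
\item[(i)] $\|z_k\|_4\le C$ and $\|R_k\|_4\le C\br k^{-1/2}$.
\item[(ii)] $\|\sum_kh_k(z_k\bar z_{k+r}-1_{\{r=0\}})\|_2\le C|h|_2$ for all deterministic $h$ and all $r\in\mathbb Z_T$.
\item[(iii)] $\max_{r\ne0}\|T^{-1/2}\sum_kz_k\bar z_{k+r}-N_T(r)\|_2\to0$.
\end{itemize}
\end{lemma}
PROOF. Write $z_k=L(\beta_ke_k+\varrho_k)$, where $\varrho_k=(A/\sqrt{f_k}-\beta_k)e_k$. With $\lambda_k=\br k/T$ we claim that
\begin{equation}\label{eq:point}
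|\varrho_k(\lambda)|\le CT^{-1/2}\,\frac{1+|\lambda/\lambda_k|^{-d}}{|\lambda|+\lambda_k}.
\end{equation}
Let $x$ be the circular distance from $\lambda$ to $\omega_k$. Then $|e_k(\lambda)|\le CT^{-1/2}/(x+T^{-1})$. If $k\ne0$ and $x\le\lambda_k$, use $|A'(\lambda)|\le C|\lambda|^{-d-1}$. Otherwise use $x+T^{-1}\ge c(|\lambda|+\lambda_k)$ and $|A(\lambda)|\le C|\lambda|^{-d}$. This proves (\ref{eq:point}). Integration gives
\begin{equation}\label{eq:Lp}
\|\varrho_k\|_{L^p}\le CT^{-1/2}\lambda_k^{1/p-1}\qquad(p\ge2,\ pd<1).
\end{equation}
The case $p=2$ and Lemma \ref{lem:Q}(i) give (i).

The bound (\ref{eq:Lp}) holds in the same way for $\varrho_k'=(\sqrt{f/f_k}-1)e_k$. Moreover $\Ex z_j\bar z_k=\int(e_j+\varrho_j')\overline{(e_k+\varrho_k')}$. Fix $p>2$ with $pd<1$, and let $\gamma=1-1/p>1/2$. Since $\|e_j\|_{L^{p/(p-1)}}\le CT^{1/p-1/2}$, H\"older's inequality gives
\begin{equation}\label{eq:mean}
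|\Ex z_j\bar z_k-1_{\{j=k\}}|\le C(\br j^{-\gamma}+\br k^{-\gamma}).
\end{equation}
The sum in (ii) therefore has mean $O(|h|_2)$. Its centred part is $Q(a)$, where $a$ is the weighted sum of the outer products of $\beta_ke_k+\varrho_k$ and $\beta_{k+r}e_{k+r}+\varrho_{k+r}$. Let $a^0$ be the same matrix with the $\varrho$'s omitted. Orthonormality gives $\|a^0\|_{\HS}\le C|h|_2$. Using orthonormality for the terms with one $\varrho$, and the triangle inequality for those with two, we get
\begin{equation}\label{eq:HS}
\|a-a^0\|_{\HS}\le C\Big\{\sum_k|h_k|^2\Big(\frac1{\br k}+\frac1{\br{k+r}}\Big)\Big\}^{1/2}
+C\sum_k\frac{|h_k|}{(\br k\br{k+r})^{1/2}}.
\end{equation}
This is $O(|h|_2)$, which proves (ii).

For (iii), take $h_k=T^{-1/2}$. The mean is $O(T^{1/2-\gamma})$ by (\ref{eq:mean}), and (\ref{eq:HS}) is $O(T^{-1/2}\log T)$. On the other hand,
\[
N_T(r)=T^{-1/2}\sum_kL(\beta e_k)\overline{L(\beta e_{k+r})},
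\]
and $N_T(r)$ has mean zero. The function $(\beta-\beta_k)e_k$ satisfies (\ref{eq:point}) with $d=0$. Hence $N_T(r)$ is approximated by the same $Q(a^0)$. \hfill$\Box$

\subsection{A circular approximation}

Let $\ell_T$ be the power of two in $[T^{1/4},2T^{1/4})$, and let $\chi$ be the projection of $\mathbb R$ onto $[-T^{1/4},T^{1/4}]$. Write $u_t^{(\ell)}=G_\ell(\varepsilon_t,\ldots,\varepsilon_{t-\ell+1})$. Let $u_t^{\circ\ell}$ be the same expression with all indices reduced modulo $T$ to $\{1,\ldots,T\}$. Define
\[
u_t^\circ=\chi(u_t^{\circ\ell_T})=\sum_{\ell\le\ell_T\text{ dyadic}}w_t^{\circ\ell},\qquad
w_t^{\circ\ell}=\chi(u_t^{\circ\ell})-\chi(u_t^{\circ\lfloor\ell/2\rfloor}).
\]
Then $\|w_t^{\circ\ell}\|_4\le\vartheta_\ell$, and the law of $u^\circ\in\mathbb R^T$ is invariant under cyclic shifts. Let $J_k^\circ$ be its DFT and put $z_k^\circ=\beta_kJ_k^\circ$.

Choose $c_0\le1/2$ such that $K$ is bounded away from zero on $[-2c_0,2c_0]$. Partition the frequencies into arcs, called \emph{blocks}, each with between $c_0M$ and $2c_0M$ elements. Then $W_j\le C/M$ for all $j$, and $W_{k-j}\ge c/M$ when $j$ and $k$ are in the same block. For $x\in\mathbb C^T$ put $\mu_B(x)=M^{-1}\sum_{k\in B}|x_k|^2$.

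We use two classical inequalities. Let $S$ be a square integrable function of independent variables, and let $S^{(i)}$ be obtained by resampling the $i$th variable. Then $\var(S)\le\frac12\sum_i\Ex|S-S^{(i)}|^2$ (Efron and Stein (1981), Steele (1986)). For a random vector $Z\in\mathbb R^{2q}$ and $x>0$,
\begin{equation}\label{eq:esseen}
P(|Z|_2^2\le x)\le C_qx^q\int_{|y|_2^2\le1/x}|\Ex e^{iy\cdot Z}|\,dy
\end{equation}
(Esseen (1968)).

\begin{lemma}\label{lem:circ}
\begin{itemize}
\item[(i)] $\sum_{t=1}^T(u_t-u_t^\circ)^2=O_p(1)$, and $\|z_k^\circ\|_4\le C$ for $k\ne0$.
\item[(ii)] Let $\tau=T^{-1/8}$. For every integer $q\ge1$ and all sufficiently large $T$, we have $P(\mu_B(z^\circ)\le x)\le C_qx^q$ for all blocks $B$ and all $x\ge\tau$.
\end{itemize}
\end{lemma}
PROOF. (i) Both $u_t$ and $u_t^{\circ\ell_T}$ are within $\theta_{t\wedge\ell_T}$ of $u_t^{(t\wedge\ell_T)}$ in $L^4$, and $\sum_{t\le T}\theta_{t\wedge\ell_T}^2=O(1)$. The variables $(u_0^{(\ell)})^4$ are uniformly integrable, so $TP(|u_0^{(\ell_T)}|>T^{1/4})\to0$. Thus, with probability tending to one, $\chi$ alters no coordinate. This proves the first claim.

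Constants do not affect $J_k^\circ$ for $k\ne0$, so we may centre each $w^{\circ\ell}$. The time indices can be split into at most $2\ell$ classes, within each of which the $w_t^{\circ\ell}$ are independent. The second claim now follows as in Lemma \ref{lem:Q}(i).

(ii) The $J_k^\circ$ are uncorrelated. Their variances are the values at $\omega_k$ of the spectral density of $\chi(u_t^{(\ell_T)})$. This density converges uniformly to $f_u$, because its autocovariances converge and are dominated by $\theta_0\theta_{|h|}$.

Take $q$ distinct indices, all in $(0,T/2)$ or all in $(T/2,T)$. Let $Z\in\mathbb R^{2q}$ collect the real and imaginary parts of the corresponding $J_k^\circ$. Then $S=y\cdot Z=\sum_t\phi_tu_t^\circ$ satisfies $\var(S)\ge c|y|_2^2$ and $|\phi_t|\le C_q|y|_2T^{-1/2}$.

Partition the time circle into arcs $I_1,\ldots,I_n$ with lengths in $[\ell_T,2\ell_T]$, where $3$ divides $n$. Let $\delta_j$ be the change in $S$ when the innovations in $I_j$ are resampled. By the Efron--Stein inequality, some residue class $\mathcal C$ modulo $3$ has $\sum_{j\in\mathcal C}\Ex\delta_j^2\ge c|y|_2^2$. Only the terms with $t\in I_j\cup I_{j+1}$ contribute to $\delta_j$. Minkowski's inequality therefore gives
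\[
\sum_j\Ex\delta_j^4\le C_q|y|_2^4\,\ell_T^3/T\le C_q|y|_2^4T^{-1/4}.
\]

Condition on the innovations outside $\bigcup_{j\in\mathcal C}I_j$. Then $S$ is a constant plus $\sum_{j\in\mathcal C}S_j$, where $S_j=\sum_{t\in I_j\cup I_{j+1}}\phi_tu_t^\circ$. These $S_j$ depend on the innovations in the disjoint sets $I_{j-1}\cup I_j\cup I_{j+1}$. So they are conditionally independent, and the conditional expectations $\varphi_j$ of $e^{iS_j}$ are independent. Also $\Ex|\varphi_j|^2=\Ex\cos\delta_j$. Using $\cos x\le1-x^2/2+x^4/24$, we obtain
\[
|\Ex e^{iS}|\le\prod_{j\in\mathcal C}(\Ex\cos\delta_j)^{1/2}\le e^{-c|y|_2^2}\qquad\text{for }|y|_2^2\le T^{1/8}.
\]
By (\ref{eq:esseen}), $P(|Z|_2^2\le x)\le C_qx^q$ for $x\ge\tau$.

A block contains at least $cM/q$ disjoint groups of $q$ such indices. If $\mu_B(z^\circ)\le x$, at least half of the groups have $|Z|_2^2\le C_qx$. Markov's inequality, applied to the number of these groups, completes the proof. \hfill$\Box$

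\medskip
The next lemma needs only four moments, because each derivative is evaluated at a point independent of the increment that it multiplies.

\begin{lemma}\label{lem:ES}
Let $H:\mathbb R^T\to\mathbb C$ be three times continuously differentiable, and put
\begin{gather*}
\alpha_1^2=\sum_t\Ex|\partial_tH(u^\circ)|^2,\qquad
\alpha_2=\max_{t,t'}\|\partial_t\partial_{t'}H(u^\circ)\|_4,\\
\alpha_3=\sup_{t,\,x,\,|y|_2=1}|D^2\partial_tH(x)[y,y]|.
\end{gather*}
Then $\|H(u^\circ)-\Ex H(u^\circ)\|_2\le C(\alpha_1+T^{1/2}\alpha_2+T^{3/4}\alpha_3)$.
\end{lemma}
PROOF. Time indices are taken modulo $T$. Let $\varepsilon'$ and $\varepsilon''$ be independent copies of $\varepsilon$. Let $u^{[s]}$ be $u^\circ$ with $\varepsilon_s$ replaced by $\varepsilon_s'$. Then $u^\circ-u^{[s]}=\sum_\ell\delta^{s,\ell}$, where $\delta^{s,\ell}$ is the change in $w^{\circ\ell}$. This vector is supported on $s\le t<s+\ell$, and $\|\delta_t^{s,\ell}\|_4\le2\vartheta_\ell$.

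Let $u^{[s,\ell]}$ be $u^\circ$ with $\varepsilon_j$ replaced by $\varepsilon_j''$ for all $|j-s|<\ell$. It has the law of $u^\circ$ and is independent of $\delta^{s,\ell}$. Put
\[
\Delta_t=|u_t^\circ-u_t^{[s,\ell]}|+|u_t^{[s]}-u_t^{[s,\ell]}|.
\]
Then $\Delta_t\le4T^{1/4}$ and $\sum_t\|\Delta_t\|_4\le C\sum_{\ell'\text{ dyadic}}(\ell+\ell')\vartheta_{\ell'}\le C\ell$. For $x$ on the segment from $u^{[s]}$ to $u^\circ$, Taylor's theorem about $u^{[s,\ell]}$ gives
\[
|\partial_tH(x)|\le|\partial_tH(u^{[s,\ell]})|+\sum_{t'}\big\{|\partial_t\partial_{t'}H(u^{[s,\ell]})|+2T^{1/4}\alpha_3\big\}\Delta_{t'}.
\]
Multiply by $|\delta_t^{s,\ell}|$ and take $L^2$ norms. The first term factorises by independence. For the second, the Cauchy--Schwarz inequality and independence give
\[
\|\delta_t^{s,\ell}\,\partial_t\partial_{t'}H(u^{[s,\ell]})\,\Delta_{t'}\|_2\le2\vartheta_\ell\alpha_2\|\Delta_{t'}\|_4.
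\]
The third is bounded in the same way. Hence
\[
\|H(u^\circ)-H(u^{[s]})\|_2\le C\sum_\ell\vartheta_\ell\Big\{\sum_{t=s}^{s+\ell-1}\|\partial_tH(u^\circ)\|_2+\ell^2(\alpha_2+T^{1/4}\alpha_3)\Big\}.
\]
Take the Euclidean norm over $s$, and apply (\ref{eq:dyadic}) and the Efron--Stein inequality. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Let $r=r_T\ne0$ in $\mathbb Z_T$. Let $\mathcal G=\{k:|k|>2M,\ |k+r|>2M\}$, and let $\mathcal P$ be its complement. Write $V_k=(\hat f_k\hat f_{k+r})^{-1/2}$. We first show that estimating $f$ has a negligible effect on $\mathcal G$, for every bandwidth in Assumption \ref{ass}.

\begin{lemma}\label{lem:bulk}
$T^{-1/2}\sum_{k\in\mathcal G}(V_kJ_k\bar J_{k+r}-z_k\bar z_{k+r})\Pcon0$.
\end{lemma}
PROOF. For $|k|>2M$ and $x\in\mathbb C^T$ let
\[
s_k(x)=\sum_jW_{k-j}(f_j/f_k)|x_j|^2,
\]
so that $s_k(z)=\hat f_k/f_k$. In this sum $f_j\asymp f_k$. Hence, for every block $B$,
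\begin{equation}\label{eq:self}
s_k(x)\ge c\mu_B(x)\quad(k\in B,\ |k|>2M),\qquad \sum_{k\in B,\,|k|>2M}\frac{|x_k|^2}{s_k(x)}\le CM.
\end{equation}
Let $g(s)=s^{-1/2}\kappa(s/\tau)$. Here $\kappa$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Then $|g^{(i)}(s)|\le C(s\vee\tau)^{-i-1/2}$ for $0\le i\le3$. For the blocks with $B'=B\cap\mathcal G$ nonempty, define
\[
\Phi_B(x)=\frac1M\sum_{k\in B'}x_k\bar x_{k+r}\{g(s_k(x))g(s_{k+r}(x))-1\},\qquad
F=\frac M{\sqrt T}\sum_B\Phi_B.
\]
Steps 1--3 show that $F(z^\circ)\Pcon0$. Step 4 replaces $z^\circ$ by $z$, and Step 5 removes the cutoff $\kappa$.

\medskip
\emph{Step 1: bounds on derivatives.} Let $B^*$ be the set of indices within $M$ of $B'\cup(B'+r)$, and put
\[
[y]_B^2=\frac1M\sum_{j\in B^*}|y_j|^2,\qquad
\Lambda_B(x)=1+\max_{k\in B'\cup(B'+r)}(s_k(x)\vee\tau)^{-1/2}.
\]
Each index lies in boundedly many of the sets $B^*$, so
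\begin{equation}\label{eq:overlap}
M\sum_B[y]_B^2\le C|y|_2^2.
\end{equation}
All derivatives are real derivatives. Norms of derivatives of $\Phi_B$ are taken with respect to $[\cdot]_B$.

For $k\in B'\cup(B'+r)$, the function $s_k$ is a nonnegative quadratic form with $s_k(y)\le C[y]_B^2$. In particular $|Ds_k(x)[y]|\le Cs_k(x)^{1/2}[y]_B$. The chain rule gives
\[
|D^i(g\circ s_k)(x)[y^1,\ldots,y^i]|\le C(s_k(x)\vee\tau)^{-(i+1)/2}\prod_{l\le i}[y^l]_B,\qquad 0\le i\le3.
\]
Consider the map $x\mapsto M^{-1/2}(x_kg(s_k(x)))_{k\in B'}$ into Euclidean space. By the product rule and (\ref{eq:self}), its $i$th derivative has norm at most $C\Lambda_B^i$ for $0\le i\le3$. The same holds with $B'+r$ in place of $B'$. Consequently
\begin{equation}\label{eq:der}
\|D\Phi_B(x)\|\le C(\Lambda_B(x)+[x]_B),\qquad
\|D^i\Phi_B(x)\|\le C\Lambda_B(x)^i\le C\tau^{-i/2}\quad(i=2,3).
\end{equation}
By (\ref{eq:self}) and Lemma \ref{lem:circ}, each moment of $\Lambda_B(z^\circ)$ is bounded uniformly in $B$, and so is the fourth moment of $[z^\circ]_B$.

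\medskip
\emph{Step 2: the derivatives are small at $z^\circ$.} Call $B$ \emph{regular} if both $B$ and $B+r$ are at distance at least $\sqrt{MT}$ from $0$. The other blocks contain $O(\sqrt{MT})=o(T)$ indices in total. Put $\Gamma_B=\|D\Phi_B(z^\circ)\|$. We claim that
\begin{equation}\label{eq:small}
\|\Gamma_B\|_2\to0,\qquad \|D^2\Phi_B(z^\circ)[\xi,\xi']\|_4\to0,
\end{equation}
uniformly over regular blocks and deterministic $\xi,\xi'$ with $|\xi|_\infty,|\xi'|_\infty\le1$. By the moment bounds of Step 1, it suffices to prove convergence in probability along an arbitrary sequence of such blocks and vectors.

We have $z-z^\circ=R+R'$, where $R_k'=\beta_k(J_k^u-J_k^\circ)$. Parseval's identity and Lemma \ref{lem:circ}(i) give $|R'|_2=O_p(1)$. With Lemma \ref{lem:DFT}(i) this gives $[z-z^\circ]_B=o_p(1)$. Lemmas \ref{lem:Q}(i) and \ref{lem:DFT}(ii) then show that, for bounded deterministic $h_k$,
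\begin{equation}\label{eq:lln}
\sum_{k\in B^*}h_kz_k^\circ,\qquad \sum_{k\in B^*}h_k(|z_k^\circ|^2-1),\qquad \sum_{k\in B}h_kz_k^\circ\bar z_{k+r}^\circ
\quad\text{are all }o_p(M).
\end{equation}

This remains true, uniformly in $j$, when $h_k$ is multiplied by $MW_{j-k}$. To see this, approximate $K$ uniformly by step functions, which reduces the claim to uniformity over sums on arcs. Cut the range of summation into $O(1/\epsilon)$ arcs of length at most $\epsilon M$, and apply (\ref{eq:lln}) to each. On each piece, the sum of the absolute values of the terms has $L^2$ norm at most $C\epsilon M$. The maximum of these sums thus has norm at most $C\epsilon^{1/2}M$. Now let $\epsilon\to0$.

For $k\in B\cup(B+r)$ and $|j-k|\le M$, regularity gives $f_j/f_k=1+o(1)$ uniformly. So, for every fixed real $\epsilon$,
\begin{equation}\label{eq:s}
\max_{k\in B\cup(B+r)}|s_k(z^\circ+\epsilon\xi)-1-\epsilon^2s_k(\xi)|=o_p(1).
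\end{equation}
Take $\epsilon=0$ and use $g(1)=1$, $g'(1)=-1/2$. Uniformly in $y$,
\[
D\Phi_B(z^\circ)[y]=-\frac1M\sum_{j\in B^*}\Re(z_j^\circ\bar y_j)\sum_{k\in B}(W_{k-j}+W_{k+r-j})z_k^\circ\bar z_{k+r}^\circ+o_p(1)[y]_B.
\]
The inner sum is $o_p(1)$ uniformly in $j$. Hence $\Gamma_B=o_p(1)$.

For the second derivative let $x=z^\circ+\epsilon\xi$ with $|\epsilon|\le1$. By (\ref{eq:s}), $\Phi_B(x)=M^{-1}\sum_{k\in B}h_kx_k\bar x_{k+r}+o_p(1)$, with the deterministic weights
\[
h_k=\{(1+\epsilon^2s_k(\xi))(1+\epsilon^2s_{k+r}(\xi))\}^{-1/2}-1=O(\epsilon^2).
\]
By (\ref{eq:lln}), $|\Phi_B(x)|\le C\epsilon^4+o_p(1)$. Since $s_k^{1/2}$ is a seminorm, for small $\epsilon>0$ we have $\Lambda_B\le3$ on the segment joining $z^\circ\pm\epsilon\xi$, with probability tending to one. On that event, Taylor's theorem and (\ref{eq:der}) give
\begin{align*}
|D^2\Phi_B(z^\circ)[\xi,\xi]|&\le\epsilon^{-2}|\Phi_B(z^\circ+\epsilon\xi)+\Phi_B(z^\circ-\epsilon\xi)-2\Phi_B(z^\circ)|+C\epsilon\\
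&\le C\epsilon+o_p(1).
\end{align*}
Letting $\epsilon\to0$ and polarising proves (\ref{eq:small}).

\medskip
\emph{Step 3: mean and variance of $F(z^\circ)$.} Write $F(z^\circ)=H(u^\circ)$, where $H$ is $F$ composed with the linear map $u^\circ\mapsto z^\circ$. A cyclic shift of $u^\circ$ multiplies $z_k^\circ$ by $e^{i\omega_k}$ and leaves every $s_k$ unchanged. It therefore multiplies $H$ by $e^{-i\omega_r}\ne1$. Since it preserves the law of $u^\circ$, we have $\Ex H(u^\circ)=0$.

The linear map has bounded norm, and it sends the $t$th unit vector to $T^{-1/2}\xi^t$ with $|\xi^t|_\infty\le C$. By (\ref{eq:overlap}),
\begin{equation}\label{eq:grad}
|DF(z^\circ)[y]|\le C\Big(\frac MT\sum_B\Gamma_B^2\Big)^{1/2}|y|_2.
\end{equation}
We use (\ref{eq:small}) on the regular blocks and the moment bounds of Step 1 on the others. In the notation of Lemma \ref{lem:ES}, this gives
\[
\alpha_1^2\le\frac{CM}T\sum_B\Ex\Gamma_B^2\to0,\qquad
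T^{1/2}\alpha_2\le\frac MT\sum_B\max_{t,t'}\|D^2\Phi_B(z^\circ)[\xi^t,\xi^{t'}]\|_4\to0.
\]
By (\ref{eq:overlap}) and (\ref{eq:der}), $\alpha_3\le C\tau^{-3/2}/T$, so $T^{3/4}\alpha_3\le CT^{-1/16}$. Lemma \ref{lem:ES} now gives $\|F(z^\circ)\|_2\to0$.

\medskip
\emph{Step 4: from $z^\circ$ to $z$.} By Lemma \ref{lem:DFT}(i), $|z-z^\circ|_2^2=O_p(\log T)$. Hence (\ref{eq:overlap}) and (\ref{eq:der}) give
\[
F(z)=F(z^\circ)+DF(z^\circ)[R]+DF(z^\circ)[R']+O_p(T^{-1/2}\tau^{-1}\log T).
\]
The term in $R'$ is $o_p(1)$ by (\ref{eq:grad}). For every $k\in B$, Lemma \ref{lem:DFT}(i) gives $\|[R]_B\|_2\le C(\br k^{-1/2}+\br{k+r}^{-1/2})$. Therefore
\[
\Ex|DF(z^\circ)[R]|\le\frac C{\sqrt T}\sum_B\|\Gamma_B\|_2\sum_{k\in B}(\br k^{-1/2}+\br{k+r}^{-1/2}).
\]
The regular blocks contribute $o(1)$, and the others contribute $O((M/T)^{1/4})$. So $F(z)\Pcon0$.

\medskip
\emph{Step 5: removing the cutoff.} Call a block \emph{bad} if it contains some $k$ with $|k|>2M$ and $s_k(z)<\tau$. By (\ref{eq:self}), a bad block has $\mu_B(z)\le C_1\tau$ for a constant $C_1\ge1$. By Lemma \ref{lem:circ}(ii) with $q=9$, all blocks satisfy $\mu_B(z^\circ)>4C_1\tau$ with probability tending to one. On this event every bad block has $\mu_B(z-z^\circ)\ge\tau$. So there are at most $|z-z^\circ|_2^2/(M\tau)$ bad blocks.

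The cutoff affects only terms for which $k$ or $k+r$ lies in a bad block. By (\ref{eq:self}) and the Cauchy--Schwarz inequality, each bad block changes the sum over $k$ by at most $CM$. The expression in the lemma thus differs from $F(z)$ by $O_p(T^{-1/2}\tau^{-1}\log T)=o_p(1)$. \hfill$\Box$

\medskip
It remains to treat the frequencies near the origin.

\begin{lemma}\label{lem:pole}
Let $P_T=T^{-1/2}\sum_{k\in\mathcal P}V_kJ_k\bar J_{k+r}$.
\begin{itemize}
\item[(i)] $P_T=O_p(\rho_T+\sqrt b)$.
\item[(ii)] If $d\ge1/4$ and $r\ge1$ is fixed, then $P_T=\rho_TU_T(r)+o_p(1+\rho_T)$.
\end{itemize}
\end{lemma}
PROOF. Put $\sigma^2=\sum_{1\le j\le M}(M/j)^{4d}$. Its order is $M$, $M\log M$ or $M^{4d}$, according as $d$ is less than, equal to or greater than $1/4$. Thus $\sigma=o(M)$ and $\sigma/\sqrt T=O(\rho_T+\sqrt b)$.

Let $f_k^*=(T/\max(|k|,M))^{2d}$ and $a_k=f_k/f_k^*\asymp\max(1,M/\br k)^{2d}$. We have $f_j^*\asymp f_k^*$ when $|j-k|=O(M)$. Over any set of $O(M)$ indices, $\sum a_k=O(M)$ and $\sum a_k^2=O(\sigma^2)$. Over any block, $\sum a_k\ge cM$. It follows from these facts and Lemma \ref{lem:DFT}(ii) that
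\begin{equation}\label{eq:fhat}
\tilde f_k:=\sum_jW_jf_{k-j}\asymp f_k^*,\qquad \|\hat f_k-\tilde f_k\|_2\le Cf_k^*\sigma/M.
\end{equation}
In the same way, $\sum_{j\in B}a_j|z_j|^2\ge cM-O_p(\sigma)$ for each block $B$. Only boundedly many blocks meet $\mathcal P\cup(\mathcal P+r)$. So there is an event $\Omega_T$, of probability tending to one, on which $\hat f_k\ge cf_k^*$ throughout this set.

(i) Let $\tilde V_k=(\tilde f_k\tilde f_{k+r})^{-1/2}$. By Lemma \ref{lem:DFT}(ii),
\[
\Big\|\sum_{k\in\mathcal P}\tilde V_kJ_k\bar J_{k+r}\Big\|_2\le C\Big(\sum_{k\in\mathcal P}a_ka_{k+r}\Big)^{1/2}\le C\sigma.
\]
By (\ref{eq:fhat}), $\|1_{\Omega_T}(V_k-\tilde V_k)\|_2\le C\tilde V_k\sigma/M$. Lemma \ref{lem:DFT}(i) then gives
\[
\Ex\Big[1_{\Omega_T}\sum_{k\in\mathcal P}|V_k-\tilde V_k||J_kJ_{k+r}|\Big]\le\frac{C\sigma}M\sum_{k\in\mathcal P}(a_ka_{k+r})^{1/2}\le C\sigma.
\]
This proves (i).

(ii) Now $\mathcal P$ is the arc $-2M-r\le k\le2M$. We first show that
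\begin{equation}\label{eq:freeze}
\sum_{k\in\mathcal P}(V_k-V_0)J_k\bar J_{k+r}=o_p(\sigma).
\end{equation}
By summation by parts, the terms with $k>0$ add up to
\[
\sum_{1\le k\le2M}(V_k-V_{k-1})S_k,\qquad S_k=\sum_{k\le j\le2M}J_j\bar J_{j+r}.
\]
Lemma \ref{lem:DFT}(ii) gives $\|S_k\|_2\le Cf_0^*\sigma$ for all $k$, and $\|S_k\|_2\le C_\epsilon f_0^*\sqrt M$ for $k>\epsilon M$. On $\Omega_T$,
\[
|V_k-V_{k-1}|\le C(f_0^*)^{-2}\big(|\hat f_k-\hat f_{k-1}|+|\hat f_{k+r}-\hat f_{k+r-1}|\big).
\]
Bounded variation of $K$ gives $\sum_j|W_j-W_{j-1}|\le C/M$. So, for fixed $0<\epsilon\le2$ and any arc $I$ of length at most $\epsilon M$,
\[
\sum_{k\in I}\|\hat f_k-\hat f_{k-1}\|_2\le\frac CM\max_j\sum_{k\in I}f_{k-j}\le C\epsilon^{1-2d}f_0^*.
\]
On $\Omega_T$, the sum over $k>0$ therefore has $L^1$ norm at most $C\epsilon^{1-2d}\sigma+C_\epsilon\sqrt M$. The terms with $k<0$ are treated in the same way. Since $\sqrt M=o(\sigma)$ and $\epsilon$ is arbitrary, (\ref{eq:freeze}) follows.

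For fixed $k$, a Riemann sum approximation gives $\tilde f_k\sim c_fK_db^{-2d}$. Here the indices $|j|\le\epsilon M$ contribute only $O(\epsilon^{1-2d}b^{-2d})$, so the singularity does no harm. By (\ref{eq:fhat}), $V_0=(1+o_p(1))b^{2d}/(c_fK_d)$. Finally, Lemma \ref{lem:DFT}(ii) gives
\[
b^{2d}\Big\|\sum_{k\in\mathcal P}J_k\bar J_{k+r}\Big\|_2\le C\sigma,\qquad
b^{2d}\Big\|\sum_{k\in\mathcal G}J_k\bar J_{k+r}\Big\|_2\le C\{M\log(T/M)\}^{1/2}=o(\sqrt T).
\]
Part (ii) follows, because $\sum_kJ_k\bar J_{k+r}=(2\pi)^{-1}\sum_tX_t^2e^{-it\omega_r}$ and $\rho_T=b^{2d}n_T/\sqrt T$. \hfill$\Box$

\medskip
{\bf PROOF of Theorem \ref{thm:exp}.} By Lemma \ref{lem:DFT}(ii), $T^{-1/2}\sum_{k\in\mathcal P}z_k\bar z_{k+r}=O_p(\sqrt b)$. Lemma \ref{lem:bulk} therefore gives
\begin{equation}\label{eq:decomp}
\sqrt T\hat c_T(r)=T^{-1/2}\sum_kz_k\bar z_{k+r}+P_T+o_p(1).
\end{equation}
Now apply Lemmas \ref{lem:DFT}(iii) and \ref{lem:pole}. \hfill$\Box$

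\subsection{The variance and the limiting distributions}\label{app:dist}

{\bf PROOF of Lemma \ref{lem:var}.} Write $Y=\Pi u$, where $\Pi$ is the filter with the bounded transfer function $\beta/\sqrt{2\pi}$. Let $\Pi'$ correspond to a Fej\'er mean $\tilde\beta$ of $\beta$. Then $\|\Pi'\|_{\op}\le\|\Pi\|_{\op}\le C$. For finitely supported $h$ we have $\sum_th_t(Y_t^2-1)=Q(\Pi^\top\mathrm{diag}(h)\Pi)$. This matrix has Hilbert--Schmidt norm at most $C|h|_2$, and
\[
\|\Pi^\top\mathrm{diag}(h)\Pi-\Pi'^\top\mathrm{diag}(h)\Pi'\|_{\HS}\le C|h|_2\|\beta-\tilde\beta\|_{L^2}.
\]
Put $Y'=\Pi'u'$, with $u'$ from Lemma \ref{lem:Q}(i). A stationary series whose linear forms have variance at most $\epsilon|h|_2^2$ has a spectral density bounded by $\epsilon/(2\pi)$. Hence $(u_t,Y_t^2)$ has a bounded spectral density matrix, and that of $(u_t-u_t',Y_t^2-Y_t'^2)$ can be made uniformly small. The series $(u_t',Y_t'^2)$ is finitely dependent. By the Cauchy--Schwarz inequality for cross spectra, the spectral density matrix of $(u_t,Y_t^2)$ is therefore a uniform limit of trigonometric polynomials, and so is continuous.

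The mean of $N_T(r)$ is zero because $\sum_te^{-it\omega_r}=0$. Also
\[
\Ex N_T(r)\overline{N_T(r')}=2\int v\,e_{-r}\bar e_{-r'}=2v(\omega_r)1_{\{r=r'\}}+O\big(\|(v-v(\omega_r))e_{-r}\|_{L^2}\big).
\]
The error tends to zero uniformly, since $v$ is even and uniformly continuous and $|e_{-r}|^2$ is the Fej\'er kernel centred at $-\omega_r$. \hfill$\Box$

\medskip
This proof also shows that
\begin{equation}\label{eq:N}
N_T(r)=Q(a_T)\quad\text{with}\quad\|a_T\|_{\HS}\le C,\quad\|a_T\|_{\op}\le CT^{-1/2}.
\end{equation}
Note that $\overline{N_T(r)}=N_T(T-r)$. So, for distinct lags in $(0,T/2)$, the real and imaginary parts of the $N_T(r)$ are asymptotically uncorrelated, with variances $v(\omega_r)+o(1)$.

\medskip
{\bf PROOF of Lemma \ref{lem:lim}.} (i) Let $d=1/4$. The function $f(\lambda)-c_f|\lambda|^{-1/2}$ is bounded on $[-\pi,\pi]$, and
\[
\int_{-\pi}^\pi|\lambda|^{-1/2}e^{ih\lambda}d\lambda=(2\pi/|h|)^{1/2}+O(1/|h|).
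\]
So the autocovariance $\gamma_X(h)$ differs from $c_f(2\pi/|h|)^{1/2}$, $h\ne0$, by a square summable sequence. The same holds, with another constant, for $\gamma_\psi(h)=\sum_j\psi_j\psi_{j+h}$.

Let $\Psi=(\psi_{t-s})_{1\le t\le T,\,s\in\mathbb Z}$. Then $U_T(r)=Q(a)$, where $a$ is a constant multiple of $n_T^{-1}\Psi^\top\mathrm{diag}(e^{-it\omega_r})\Psi$. We have
\[
\|a\|_{\HS}^2\le\frac{CT}{n_T^2}\sum_{|h|<T}\gamma_\psi(h)^2\le C,\qquad
\|a\|_{\op}\le\frac C{n_T}\sum_{|h|<T}|\gamma_\psi(h)|\le\frac C{\sqrt{\log T}}.
\]
Young's inequality gives $\sum_s|a_{s,s+h}|^2\le CT|\psi|_2^4/n_T^2\to0$. By Lemma \ref{lem:Q}(iii), covariances with $U_T(r)$ may thus be computed as for a Gaussian series. For fixed nonzero integers $r,r'$, we have
\[
\sum_{t\ne t'}|t-t'|^{-1}e^{-it\omega_r+it'\omega_{r'}}=2T\log T\,1_{\{r=r'\}}+O(T).
\]
Consequently
\[
\Ex U_T(r)\overline{U_T(r')}=\frac{2\sum_{t,t'}\gamma_X(t-t')^2e^{-it\omega_r+it'\omega_{r'}}}{(2\pi c_fK_dn_T)^2}+o(1)
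\to\frac{2}{\pi K_d^2}1_{\{r=r'\}}.
\]
The $Y_t$ are orthonormal, so Bessel's inequality gives
\[
|\Ex U_T(r)\overline{N_T(r')}|\le\frac C{n_T\sqrt T}\sum_{t,t'}\cov(X_t,Y_{t'})^2+o(1)\le\frac{C\sqrt T}{n_T}+o(1)\to0.
\]
Lemma \ref{lem:Q}(ii) and (\ref{eq:N}) now give all the assertions for $d=1/4$.

(ii) Let $d>1/4$ and $\zeta_{k,T}=c_f^{-1/2}T^{-d}J_k$. Then $U_T(r)=K_d^{-1}\sum_k\zeta_{k,T}\bar\zeta_{k+r,T}$. For fixed $k$, $\zeta_{k,T}$ is a linear form whose coefficients have bounded $\ell^2$ norm. They are all bounded by $CT^{-d}\int|Ae_k|=O(T^{-1/2})$.

By Lemma \ref{lem:var}, every covariance among the $\zeta_{k,T}$, the $N_T(r)$ and their conjugates has the form $T^{-\delta}\int He_j\bar e_k$. Here $\delta\in\{0,d,2d\}$, and $|\lambda|^\delta H(\lambda)$ is bounded and has one-sided limits at zero. Substitute $\lambda=x/T$. We have $T^{-1/2}e_k(x/T)\to(2\pi)^{-1/2}E_k(x)$, with the bound $C_k/(1+|x|)$ for $|x|\le\pi T$. So the covariances converge by dominated convergence. Lemma \ref{lem:Q}(ii) gives finite dimensional convergence to the Gaussian family $(N,\zeta)$.

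By Lemma \ref{lem:DFT}(ii), the sum of $\zeta_{k,T}\bar\zeta_{k+r,T}$ over any set of indices with $|k|>n$ has $L^2$ norm at most $Cn^{1/2-2d}$, uniformly in $T$. By Fatou's lemma the series for $U(r)$ converges in mean square. Truncation at $n$ then gives the joint convergence of $(N_T,U_T)$. Since odd Gaussian moments vanish, $\Ex N(r)\overline{U(r)}=0$.

The law of $K_dU(r)$ depends only on $d$ and $r$. To show that it has no atom at zero, we may therefore take $X$ to be Gaussian FARIMA$(0,d,0)$, for which $\gamma_X(h)\sim c|h|^{2d-1}$. Then $U_T(r)$ is a centred Gaussian quadratic form with bounded variance, so it is bounded in $L^4$ and its first two moments converge. Hence $\Ex U(r)=0$ and
\[
\Ex|U(r)|^2=c\int_0^1\!\!\int_0^1|x-y|^{4d-2}e^{-2\pi ir(x-y)}dx\,dy>0,
\]
because $|x|^{4d-2}$ has a positive Fourier transform. So the real or the imaginary part of $U(r)$ is a nonzero element of the second Wiener chaos. It has the form $\sum_j\eta_j(Z_j^2-1)$, with iid standard normal $Z_j$ and some $\eta_j\ne0$, and thus has no atoms. \hfill$\Box$

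\medskip
{\bf PROOF of Theorem \ref{thm:main}.} Part (i) follows from Theorem \ref{thm:exp}(i), Lemma \ref{lem:var}, (\ref{eq:N}) and Lemma \ref{lem:Q}(ii). In (ii) and (iii) we necessarily have $d\ge1/4$, and the limits follow from Theorem \ref{thm:exp}(ii) and Lemma \ref{lem:lim}. The limit in (ii) has mean $2m+\rho^2v(0)^{-1}\sum_n\Ex|U(r_n)|^2>2m$. The limit in (iii) is almost surely positive, so $\mathcal T_m\to\infty$ in probability. Finally, if $\rho_T\not\to0$, then (ii) or (iii) applies along a subsequence, which excludes the $\chi^2_{2m}$ limit. \hfill$\Box$

\medskip
{\bf PROOF of Corollary \ref{cor:feas}.} We have $v(\omega_r)\to v(0)$ uniformly in $r\le m_T$. Theorem \ref{thm:main}(i) holds for arbitrary sequences of lags, and hence uniformly over single lags and pairs of distinct lags in $\{1,\ldots,m_T\}$. So, for $x>0$, the proportion of $r\le m_T$ with $T|\hat c_T(r)|^2\le x$ has mean tending to $1-e^{-x/(2v(0))}$ and variance tending to zero. The sample median therefore converges in probability to $2v(0)\log2$. Slutsky's lemma completes the proof. \hfill$\Box$

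\subsection{Proof of Theorem \ref{thm:alt}}\label{app:alt}

Let $\Theta$ multiply the coefficient $\phi_s$ by $T^{-1/2}\nu(s/T)$. Under (\ref{eq:alt}), $z_k$ is replaced by $z_k+y_k$, where
\[
y_k=L(\Theta(\beta_ke_k+\varrho_k)),\qquad \|y_k\|_4\le CT^{-1/2}.
\]
Since $T^{-1/2}\le\br k^{-1/2}$ and $T^{-1/2}|h|_1\le|h|_2$, Lemma \ref{lem:DFT}(i,ii) remains true for $z+y$. Lemmas \ref{lem:bulk} and \ref{lem:pole}(i) use the observed series only through these two statements. So, as in (\ref{eq:decomp}), for every sequence $r\ne0$,
\[
\sqrt T\hat c_T(r)=T^{-1/2}\sum_k(z_k+y_k)\overline{(z_{k+r}+y_{k+r})}+o_p(1).
\]
The matrix $a$ of this quadratic form under the null becomes $(I+\Theta)a(I+\Theta)$. By Lemma \ref{lem:Q}(i), the centred part changes by $O_p(T^{-1/2})$.

To find the change in the mean, put $\nu_T(r)=T^{-1}\sum_{t=1}^T\nu(t/T)e^{-it\omega_r}$. Then $\int(\Theta e_k)\bar e_{k+r}=T^{-1/2}\nu_T(r)$. Since $f_u$ is Lipschitz, $\|(f_u-f_u(\omega_k))e_k\|_{L^2}\le CT^{-1/2}$. With (\ref{eq:Lp}) this gives
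\[
\sqrt T\,\Ex y_k\bar z_{k+r}=\nu_T(r)\beta_k\bar\beta_{k+r}f_u(\omega_{k+r})+O(\br k^{-1/2}+\br{k+r}^{-1/2}).
\]
The same holds for $\sqrt T\,\Ex z_k\bar y_{k+r}$ with $f_u(\omega_k)$ in place of $f_u(\omega_{k+r})$. Also $\Ex y_k\bar y_{k+r}=O(1/T)$. Hence, with $N_T(r)$ computed from the unperturbed series,
\[
\sqrt T\hat c_T(r)=N_T(r)+\frac{\nu_T(r)}T\sum_k\beta_k\bar\beta_{k+r}\{f_u(\omega_k)+f_u(\omega_{k+r})\}+o_p(1).
\]
The function $\beta$ is bounded and continuous away from zero, and $|\beta|^2f_u=1$. For fixed $r$, the middle term therefore tends to $2\int_0^1\nu(x)e^{-2\pi irx}dx$. This proves the result for $\mathcal T_m$.

For general $r$ the middle term is $O(|\nu_T(r)|)$. Parseval's identity gives $\sum_r|\nu_T(r)|^2\le C$, so all but $O(m_T^{1/2})$ of the lags $r\le m_T$ have $|\nu_T(r)|\le m_T^{-1/4}$. The proof of Corollary \ref{cor:feas} thus still gives $\hat v\Pcon v(0)$, and the result for $\widehat{\mathcal T}_m$ follows. \hfill$\Box$

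\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Aue, A. and van Delft, A. (2020). Testing for stationarity of functional time series in the frequency domain. \emph{Annals of Statistics}, 48. arXiv:1701.01741.
\item Bhansali, R. J., Giraitis, L. and Kokoszka, P. S. (2007). Approximations and limit theory for quadratic forms of linear processes. \emph{Stochastic Processes and their Applications}, 117.
\item Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.
\item Dwivedi, Y. and Subba Rao, S. (2009). A test for second order stationarity of a time series based on the Discrete Fourier Transform (Technical Report). arXiv:0911.4744.
\item Dwivedi, Y. and Subba Rao, S. (2011). A test for second-order stationarity of a time series based on the discrete Fourier transform. \emph{Journal of Time Series Analysis}, 32.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics}, 9.
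\item Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 9.
\item Fa\"y, G. (2008). Moment bounds for non-linear functionals of the periodogram. arXiv:0807.5096.
\item H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{Annals of Statistics}, 38.
\item Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \emph{Journal of Econometrics}, 73.
\item Jentsch, C. and Subba Rao, S. (2015). A test for second order stationarity of a multivariate time series. \emph{Journal of Econometrics}, 185.
\item Ould Haye, M. and Philippe, A. (2026). From nonstationarity to stationarity via $1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing. arXiv:2605.28339.
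\item Preu{\ss}, P. and Vetter, M. (2013). Discriminating between long-range dependence and non-stationarity. \emph{Electronic Journal of Statistics}, 7.
\item Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Annals of Statistics}, 23.
\item Sen, K., Preu{\ss}, P. and Dette, H. (2013). Measuring stationarity in long-memory processes. arXiv:1303.3482.
\item Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14.
\item Subba Rao, S. (2018). Orthogonal samples for estimators in time series. \emph{Journal of Time Series Analysis}, 39.
\item Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 31.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences}, 102.
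\end{list}

\end{document}
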